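# Tight bounds for testing Euclidean dimension and matrix rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

Krauthgamer and Sasson showed that $O(d^2/\epsilon^2)$ entries of an $n\times n$ matrix suffice to test whether it is the distance matrix of points in $l_2^d$, and also to test whether it has rank at most $d$. We determine how far both bounds can be lowered, up to absolute constant factors, for $\epsilon\le 1/100$ and $n$ large in terms of $d$ and $\epsilon$.

For Euclidean dimension $d\ge2$, with exact real distances, the optimal number of queries is $\Theta(d^2/\sqrt\epsilon+d/\epsilon)$ for adaptive testers and $\Theta(d^2/\epsilon+(d/\epsilon)\log(1/\epsilon))$ for non-adaptive ones. The optimal number of examined points is $\Theta(d/\sqrt\epsilon+1/\epsilon)$. The lower bounds allow two-sided error and hold already for point sets in $l_2^{d+1}$. For rank over any field, we prove that the known adaptive bound $O(d^2/\epsilon)$ is optimal, and that the non-adaptive complexity is $\Theta((d^2/\epsilon)\log(1/\epsilon))$.

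## 1 Introduction

A large data set is often accessible only through a matrix, such as a table of dissimilarities or of scores, whose entries are costly to obtain. Before applying a method that presumes a low-dimensional structure, one would like to check from a few entries that the structure is present.

Two such structures are basic. The matrix may list the distances between points of $l_2^d$, or it may have rank at most $d$. The two are close relatives, since the squared distances between points of $l_2^d$ form a matrix of rank at most $d+2$.

**Property testing.** A tester must distinguish matrices that have the structure from those that acquire it only after an $\epsilon$-fraction of their entries is changed. Krauthgamer and Sasson [KS03, Theorems 2.3 and 3.4] gave testers for both structures, each reading a random $O(d/\epsilon)\times O(d/\epsilon)$ submatrix. We find the exact cost of both tasks, and the two answers are different.

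### 1.1 Our results

Throughout, $0<\epsilon\le1/100$ and implied constants are absolute. The upper bounds hold for all $n$ and have one-sided error. The lower bounds hold for $n\ge n_0(d,\epsilon)$ and allow two-sided error.

**Metric structure.** In Section 2 we prove the following for testing whether a real matrix is a distance matrix of points in $l_2^d$, where $d\ge2$.

- The number of points that have to be examined is $\Theta(d/\sqrt\epsilon+1/\epsilon)$.
- The adaptive query complexity is $\Theta(d^2/\sqrt\epsilon+d/\epsilon)$.
- The non-adaptive query complexity is $\Theta(d^2/\epsilon+(d/\epsilon)\log(1/\epsilon))$.

For example, at $\epsilon=1/d^2$ the tester of [KS03] makes order $d^6$ queries, while the optimum is of order $d^4$ without adaptivity and $d^3$ with it.

The square root appears because points outside the span of a sample can all be accommodated using one spare dimension, spoiling only their distances to one another. The lower bounds come from a single family of examples, in which a few points of $l_2^d$ are lifted to a nearby parallel hyperplane. Unless the graph of queries contains a dense part, the lift can be imitated by a motion inside $l_2^d$. These examples rely on the model's exact real distances, and we do not bound their precision.

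**Linear structure.** In Section 3 we prove the following for testing rank at most $d$, for every $d\ge1$ and every field.

- Adaptive testers need $\Omega(d^2/\epsilon)$ queries, which matches the tester of [LWW14].
- The non-adaptive query complexity is $\Theta((d^2/\epsilon)\log(1/\epsilon))$.

Thus adaptivity saves exactly a logarithmic factor for rank, but can save a polynomial factor for Euclidean dimension.

### 1.2 Related work

Parnas and Ron [PR03] introduced the Euclidean problem and tested it with $O(d\log d/\epsilon)$ points. To our knowledge, the $O(d/\epsilon)$ points and $O(d^2/\epsilon^2)$ queries of [KS03] have remained the best bounds. Tan and Teske [TT26] recently reproved testability in a general framework, with a weaker dependence on $\epsilon$. Our testers refine the scheme of [PR03, KS03], which locates points relative to a growing sample. Bao, Kannan and Waingarten [BKW25] study both points and queries for general metrics, tree metrics and ultrametrics. Onak [Ona08] studies a different model, where whole points are modified.

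For rank, Li, Wang and Woodruff [LWW14] gave an adaptive tester with $O(d^2/\epsilon)$ queries, and a non-adaptive lower bound of $\Omega(\epsilon^{-1}\log(1/\epsilon))$ for constant $d$. Balcan, Li, Woodruff and Zhang [BLWZ19] gave a non-adaptive tester with $(d^2/\epsilon)\,\mathrm{polylog}(d/\epsilon)$ queries, and a non-adaptive lower bound of $\Omega(d^2/\epsilon)$ over finite fields and the reals. We know of no earlier matching adaptive lower bound. Querying a staircase of entries, and hiding a block of unknown shape, are ideas from these two papers. Bshouty [Bsh26] uses such blocks against one-sided testers of binary rank.

We borrow several other ideas. Stresses, and the role of quadrics for bipartite graphs, come from rigidity theory [AR78, BR80]. Lemma 1.1 is a form of Levin's work investment strategy (see [Gol17]). Elimination on a staircase is in the spirit of minimal rank completion [Woe89], and we analyze it as a stable compression scheme [BHMZ20]. Repeating the coordinates of a code to defeat short checks appears in [BV10].

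### 1.3 Preliminaries

**Definition 1 (Farness).** An $n\times n$ matrix is *$\epsilon$-far* from a property if it differs in at least $\epsilon n^2$ entries from every matrix with the property.

**Definition 2 (Tester).** A *tester* queries entries of a matrix. With probability at least $2/3$, it accepts if the matrix has the property and rejects if the matrix is $\epsilon$-far from it. It is *one-sided* if it never rejects a matrix with the property, and *non-adaptive* if its queries depend only on its coins.

Complexities are worst-case. A query returns the exact entry, and on real inputs the tester's decisions are Borel functions of the answers. We assume that no query is repeated, so for each $n$ there are finitely many query sequences. Two distributions are *$\delta$-close* if their total variation distance is at most $\delta$.

In the metric problem, distinct points may be at distance zero. The input is assumed symmetric and nonnegative with zero diagonal, since these conditions can be tested with $O(1/\epsilon)$ further queries [PR03, BKW25]. A set of queries is then a graph on $[n]$, and a point is *examined* if it is an endpoint of a query.

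### 1.4 Technical lemmas

The first two lemmas account for the logarithms in our bounds.

**Lemma 1.1.** *Let $W\subseteq[n]^2$ have density at least $\epsilon$, and let $K=\lceil24/\epsilon\rceil$. Let $u_1,\dots,u_K,v_1,\dots,v_K$ be independent and uniform in $[n]$. With probability at least $0.9$, there are $a,b$ with $ab\le K$ and $(u_a,v_b)\in W$.*

*Proof.* Let $w(u)$ be the fraction of $v$ with $(u,v)\in W$. Call $a$ good if $w(u_a)\ge6a/K$. These events are independent, and their probabilities sum to $\mathbb E\lfloor Kw(u)/6\rfloor\ge3$. So some $a$ is good, except with probability $e^{-3}$. For the first good $a$, the $\lfloor K/a\rfloor\ge K/(2a)$ pairs $(u_a,v_b)$ all miss $W$ with probability at most $e^{-3}$. Finally, $2e^{-3}<0.1$. □

**Lemma 1.2.** *For integers $D\ge0$ and $r\ge2$,*
$$\sum_{\ell\ge0}2^\ell\,\Pr[\mathrm{Bin}(D,2^{-\ell})\ge r]\le 11D/r.$$

*Proof.* Assume $D>0$ and put $\lambda_\ell=eD2^{-\ell}/r$. The probability is at most $\min\{1,\lambda_\ell^r\}\le\min\{1,\lambda_\ell^2\}$. So the $\ell$th term is at most $(eD/r)\min\{1/\lambda_\ell,\lambda_\ell\}$. These minima form two geometric series, of total at most $4$. □

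The next two lemmas reduce claims about adaptive testers to claims about fixed sets of queries. Let $N$ be the number of query sequences.

**Lemma 1.3.** *Let $X,X'$ be random inputs, where $X$ always has the property and $X'$ is $\epsilon$-far from it with probability at least $0.99$. Let $\tau$ be a random variable with finitely many values, and for each value let some query sets be declared safe. Suppose that, conditioned on any value of $\tau$, the answers of $X$ and $X'$ to each safe set are $\delta$-close, where $\delta\le0.01/N$. Then every tester, run on $X$, asks an unsafe set with probability at least $1/4$.*

*Proof.* Fix the coins and $\tau$. For a query sequence $\sigma$, the event that the tester asks exactly $\sigma$ and accepts is determined by the answers to $\sigma$. If $\sigma$ is safe, its probabilities under $X$ and $X'$ differ by at most $\delta$. Summing over safe $\sigma$ and averaging gives
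$$\Pr[\text{accept }X]\le\Pr[\text{accept }X']+\Pr[\text{unsafe on }X]+N\delta.$$
The left side is at least $2/3$, and $\Pr[\text{accept }X']\le1/3+0.01$. □

**Lemma 1.4.** *Consider a random input in which each of $n$ items (points or rows) is special with probability $\rho\in(0,1)$. Suppose that whenever at most $r$ queries of a set $G$ involve an item $v$, the answers to $G$ given that $v$ is special, and given that it is not, are $\delta$-close. Then, for an algorithm with $q$ queries, the expected number of special items involved in more than $r$ queries is at most $2\rho q/(r+1)+nN\delta$.*

*Proof.* Fix the coins. Suppose that $v$ is involved in exactly $r$ queries of a sequence $\sigma$. Let $E_{\sigma,v}$ be the event that the algorithm begins with $\sigma$ and its next query involves $v$. This event is determined by the answers to $\sigma$, so
$$\Pr[E_{\sigma,v}\text{ and $v$ is special}]\le\rho\Pr[E_{\sigma,v}]+\delta.$$
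One such event occurs for each item involved in more than $r$ queries, and there are at most $2q/(r+1)$ such items. Sum over $\sigma$ and $v$. □

## 2 Metric structure of low dimension

In this section the property is being the distance matrix of points in $l_2^d$. We first give the testers, and then the examples showing that they are optimal.

### 2.1 Testing a distance matrix

**Theorem 2.1.** *For every $d\ge1$ there are one-sided testers that examine $O(d/\sqrt\epsilon+1/\epsilon)$ points and make*

*(a) $O(d^2/\sqrt\epsilon+d/\epsilon)$ adaptive queries, or*

*(b) $O(d^2/\epsilon+(d/\epsilon)\log(1/\epsilon))$ non-adaptive queries.*

*Proof.* Let $M$ be the input. A set $T\subseteq[n]$ is *embeddable* if some map $T\to l_2^d$ realizes its distances. Any two such maps differ by an isometry of $l_2^d$, so $T$ has a well-defined affine dimension. A point $v$ is *new* for $T$ if $T\cup\{v\}$ is embeddable and has larger dimension than $T$.

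Both testers reject only on finding a set that is not embeddable, so they are one-sided. Both draw independent uniform points $t_1,t_2,\dots$ and form a chain starting from $T_1=\{t_1\}$. Each $T_{i+1}$ is either $T_i$ or $T_i\cup\{t_{i+1}\}$, and it is the latter whenever $t_{i+1}$ is new for $T_i$. Let $\alpha_i$ be the fraction of points that are new for $T_i$.

**Lemma 2.2.** *We have $\alpha_1\ge\alpha_2\ge\cdots$ and $\sum_i\mathbb E\alpha_i\le d$.*

*Proof.* A point that is new for $T_{i+1}$ is new for its subset $T_i$. The sum is the expected number of $i$ for which $t_{i+1}$ is new for $T_i$. Each such step raises the dimension, so there are at most $d$ of them. □

**Lemma 2.3.** *If $T_s$ is embeddable, then there is a map $\phi:[n]\to l_2^d$ with the following property. Whenever $i\le s$, the set $T_i\cup\{u,v\}$ is embeddable, and $u,v$ are not both new for $T_i$, we have $\|\phi(u)-\phi(v)\|=M_{uv}$.*

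*Proof.* Fix an embedding $\psi$ of $T_s$. For each $v$, take the largest $j\le s$ for which $T_j\cup\{v\}$ is embeddable; $j=1$ always qualifies. Choose $\phi(v)$ at distance $M_{vt}$ from $\psi(t)$ for every $t\in T_j$.

Now let $i,u,v$ be as stated, with $v$ not new for $T_i$. Take an embedding $\chi$ of $T_i\cup\{u,v\}$ that agrees with $\psi$ on $T_i$. Then $\chi(v)$ lies in the affine hull $H$ of $\psi(T_i)$. For $w\in\{u,v\}$, the function
$$p\mapsto\|\chi(w)-p\|^2-\|\phi(w)-p\|^2$$
is affine and vanishes on $\psi(T_i)$, hence on $H$. Evaluate it at $p=\chi(v)$. For $w=v$ this gives $\phi(v)=\chi(v)$, and then for $w=u$ it gives the claim. □

Suppose from now on that $M$ is $\epsilon$-far. The set $W$ of ordered pairs whose distance $\phi$ gets wrong then has density at least $\epsilon$.

For (a), add $t_{i+1}$ to the chain only when it is new, and stop at $s=\lceil20d/\sqrt\epsilon\rceil$. Every $T_i$ is embeddable and has at most $d+1$ points, so this costs $O(ds)$ queries. Then draw $\lceil4/\epsilon\rceil$ uniform pairs $(u,v)$ and check that each $T_s\cup\{u,v\}$ is embeddable. This costs $O(d/\epsilon)$ queries.

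By Lemma 2.2, $\mathbb E\alpha_s\le d/s$, so $\alpha_s\le\sqrt\epsilon/2$ with probability at least $0.9$. In that case the pairs of two new points have density at most $\epsilon/4$. By Lemma 2.3, every other pair in $W$ causes rejection. The tester therefore accepts with probability at most $0.1+e^{-3}<1/3$.

For (b), add every $t_i$ to the chain. Let $K=\lceil24/\epsilon\rceil$, $m=20d$ and $s=m\lfloor\sqrt K\rfloor$, and draw further uniform points $u_1,\dots,u_K,v_1,\dots,v_K$. Check that $T_s$ is embeddable, and that so is
$$T_{m\min\{a,b\}}\cup\{u_a,v_b\}\qquad\text{for all }a,b\text{ with }ab\le K.$$
Each of $u_a,v_a$ is compared with at most $mK/a$ points of the chain. So the tester makes $O(s^2+mK\log K)$ queries on $s+2K$ points.

Call the sample unlucky if $u_c$ or $v_c$ is new for $T_{mc}$, for some $c\le\sqrt K$. By Lemma 2.2 this has probability at most
$$2\sum_c\mathbb E\alpha_{mc}\le\frac2m\sum_i\mathbb E\alpha_i\le0.1.$$
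Given an embeddable $T_s$, Lemma 1.1 yields, with probability at least $0.9$, a pair $(u_a,v_b)\in W$ with $ab\le K$. Unless the sample is unlucky, one of its points is not new for $T_{m\min\{a,b\}}$, and by Lemma 2.3 the check on this pair fails. So the tester accepts with probability at most $0.2$. □

### 2.2 Points on two parallel hyperplanes

**Theorem 2.4.** *Let $d\ge2$ and $n\ge n_0(d,\epsilon)$. Every tester, even one that only has to be correct on distance matrices of points in $l_2^{d+1}$,*

*(a) examines $\Omega(d/\sqrt\epsilon+1/\epsilon)$ points,*

*(b) makes $\Omega(d^2/\sqrt\epsilon+d/\epsilon)$ queries, and*

*(c) makes $\Omega(d^2/\epsilon+(d/\epsilon)\log(1/\epsilon))$ queries if it is non-adaptive.*

*Proof.* The construction depends on an integer $0\le k\le d$, on reals $\eta,\theta>0$, and on probabilities $\mu,\nu$ with $\mu+\nu\le1$ and $\mu\nu\ge2\epsilon$.

Each point is independently *plain* with probability $\mu$, *raised* with probability $\nu$, and *ordinary* otherwise. Plain and raised points are called *special*. Let $\tau$ be the assignment of types. Draw independent standard Gaussian vectors $x_v\in\mathbb R^k$ for all $v$, and $y_v\in\mathbb R^{d-k}$ for special $v$. Set $y_v=0$ for ordinary $v$, and put
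$$p_v=(x_v,\eta y_v)\in\mathbb R^d.$$
Let $M$ be the distance matrix of the points $p_v$. Let $M'$ be the distance matrix in $l_2^{d+1}$ of the points $(p_v,\theta)$ for raised $v$ and $(p_v,0)$ for all other $v$.

**Lemma 2.5.** *For $n\ge n_0(d,\epsilon)$, the matrix $M'$ is $\epsilon$-far with probability at least $0.99$.*

*Proof.* Let $P$ and $R$ be the sets of plain and raised points. For large $n$, we have $|P||R|\ge\epsilon n^2$ with probability at least $0.99$. Special points are independent and have a density in $\mathbb R^d$. So almost surely any $d+1$ of them are affinely independent, and no nonzero polynomial of degree at most $2$ vanishes at $\binom{d+2}2$ of them.

Suppose that some $\phi:[n]\to l_2^d$ realizes all but fewer than $\epsilon n^2$ entries of $M'$. By symmetry, it realizes at least half of the distances in $P\times R$. A bipartite graph of density $1/2$ with large enough sides contains any fixed complete bipartite graph [KST54]. Hence there are $P_0\subseteq P$ and $R_0\subseteq R$, of sizes $\binom{d+2}2$ and $d+1$, with
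$$\|\phi(u)-\phi(v)\|^2=\|p_u-p_v\|^2+\theta^2\qquad(u\in P_0,\ v\in R_0).$$
Fix $u_0\in P_0$ and $v_0\in R_0$. An alternating sum of four of these equations gives
$$\langle\phi(u)-\phi(u_0),\phi(v)-\phi(v_0)\rangle=\langle p_u-p_{u_0},p_v-p_{v_0}\rangle.$$
The right sides form a matrix of rank $d$, so the vectors $\phi(v)-\phi(v_0)$ with $v\ne v_0$ are a basis of $\mathbb R^d$. Solving for $\phi(u)$ shows that $\phi(u)=f(p_u)$ on $P_0$, for an affine map $f$. The polynomial
$$\|f(p)-\phi(v_0)\|^2-\|p-p_{v_0}\|^2-\theta^2$$
vanishes at every $p_u$ with $u\in P_0$, so it is identically zero. Its quadratic part shows that $f$ is an isometry of $\mathbb R^d$, hence onto. But the polynomial is negative at $f^{-1}(\phi(v_0))$, a contradiction. □

The next lemma shows that a small shift of the answers is invisible if it can be imitated to first order.

**Lemma 2.6.** *Let $z$ be a standard Gaussian vector and $F$ a polynomial map. Suppose that a fixed vector $c$ lies in the image of the derivative $DF(z)$ for almost every $z$. Then the total variation distance between $F(z)+tc$ and $F(z)$ tends to $0$ as $t\to0$.*

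*Proof.* The set $U$ on which $DF$ has its maximum rank is open and has full measure. On $U$, the pseudoinverse gives a smooth vector field $w=(DF)^+c$. It satisfies $DF\cdot w=c$ almost everywhere, and so throughout $U$. Its local flow $\Phi_t$ therefore satisfies $F\circ\Phi_t=F+tc$.

Given $\delta>0$, choose a continuous $g\ge0$ with compact support in $U$, bounded by the Gaussian density, with $\int g\ge1-\delta$. Near this support, $\Phi_t$ is defined for small $t$ and tends to the identity in $C^1$. So the image $g_t$ of the density $g$ under $\Phi_t$ tends to $g$ in $L^1$. The image of $g_t$ under $F$ is the image of $g$ translated by $tc$. Hence the total variation distance is at most $\delta+\|g_t-g\|_1$. □

Call a query graph $G$ *unsafe* for $\tau$ if there is a set $C$ of special points such that

- $C$ contains a raised point, and
- every point of $C$ has more than $k$ neighbors in $G$, and at least $d-k$ neighbors in $C$.

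**Lemma 2.7.** *Fix $\tau$, $\eta$ and a safe graph $G$. The total variation distance between the answers of $M$ and $M'$ to $G$ tends to $0$ as $\theta\to0$.*

*Proof.* Let $F(x,y)$ be the vector of squared distances of $M$ along the edges of $G$. The corresponding vector for $M'$ is $F+\theta^2c$, where $c$ is the indicator of the edges with exactly one raised endpoint. By Lemma 2.6, it suffices to show that almost surely $\langle\omega,c\rangle=0$ for every $\omega$ orthogonal to the image of $DF$. Such an $\omega$, called a *stress*, satisfies
$$\sum_u\omega_{uv}(x_v-x_u)=0\quad\text{for all }v,\tag1$$
$$\sum_u\omega_{uv}(y_v-y_u)=0\quad\text{for special }v,\tag2$$
where $u$ ranges over the neighbors of $v$. Almost surely, for each $v$, any $k$ of the vectors $x_v-x_u$ are linearly independent. So by (1), $\omega$ vanishes on all edges at a point of degree at most $k$.

Let $C$ be the set of special points $v$ such that either $\omega_{uv}\ne0$ for some special $u$, or $\sum_{u\text{ ordinary}}\omega_{uv}\ne0$. Every $v\in C$ has degree more than $k$. For $v\in C$, equation (2) is a nontrivial linear relation among $y_v$ and the vectors $y_u$ with $u$ special and $\omega_{uv}\ne0$. Almost surely any $d-k$ of the special vectors $y_u$ are linearly independent. So there are at least $d-k$ such neighbors $u$, and they belong to $C$.

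Since $G$ is safe, $C$ contains no raised point. Thus $\sum_{u\text{ not raised}}\omega_{uv}=0$ for every raised $v$. Summing over raised $v$ gives $\langle\omega,c\rangle=0$. □

There are finitely many pairs $(G,\tau)$, so Lemma 1.3 applies once $\theta$ is small enough. We conclude that for every choice of $k,\mu,\nu,\eta$,
$$\Pr[\text{the tester, run on $M$, asks an unsafe graph}]\ge1/4.\tag3$$
It remains to choose the parameters. We take $\eta=1$ unless stated otherwise. Suppose that the tester examines at most $s$ points and makes at most $q$ queries.

*Part (a).* The type of a point is independent of the answers received before it is first examined. Take $k=0$ and $\mu=\nu=\sqrt{2\epsilon}$. An unsafe graph involves at least $d+1$ special points, so (3) and Markov's inequality give $2\sqrt{2\epsilon}\,s/(d+1)\ge1/4$. Next take $\mu=1/2$ and $\nu=4\epsilon$. An unsafe graph involves a raised point, so $4\epsilon s\ge1/4$.

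*Part (b).* First take $k=d$, $\mu=1/2$ and $\nu=4\epsilon$. Then $M$ is independent of $\tau$. At most $2q/(d+1)$ points have degree more than $d$, and in an unsafe graph one of them is raised. Hence $8\epsilon q/(d+1)\ge1/4$, and $q=\Omega(d/\epsilon)$.

Next take $k=\lfloor d/2\rfloor$ and $\mu=\nu=\sqrt{2\epsilon}$, and let $\eta\to0$. We verify the hypothesis of Lemma 1.4 for $M$, with $r=k$. Let $v$ have degree at most $k$ in a fixed graph $G$. Condition on the types and $y$-vectors of all other points, and on the value that $y_v$ takes if $v$ is special. The squared answers to $G$ are $F_0(x)+\eta^2c'$ if $v$ is special, and $F_0(x)+\eta^2c''$ if it is not. Here $F_0(x)$ lists the values $\|x_u-x_w\|^2$ along $G$, and the fixed vector $c'-c''$ is supported on the edges at $v$.

By (1), almost surely every stress of $F_0$ vanishes on those edges. So by Lemma 2.6 the two distributions become arbitrarily close as $\eta\to0$. Dominated convergence removes the conditioning.

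Lemma 1.4 now bounds the expected number of special points of degree more than $k$ by $4\sqrt{2\epsilon}\,q/(k+1)+o(1)$. An unsafe graph has at least $d-k+1$ such points. By (3),
$$4\sqrt{2\epsilon}\,q\ge(k+1)(d-k+1)/4\ge d^2/16.$$

*Part (c).* Now $G$ is independent of the input. Take $k=0$, and first $\mu=\nu=\sqrt{2\epsilon}$. An unsafe graph has at least $d(d+1)/2$ edges between special points, while the expected number of such edges is at most $8\epsilon q$. So $q=\Omega(d^2/\epsilon)$.

Next let $J=\lfloor\log_4(1/(8\epsilon))\rfloor$. For $\ell=0,\dots,J$, take $\nu=4\epsilon2^\ell$ and $\mu=2^{-\ell}-\nu$. Then $\mu\ge2^{-\ell-1}$, so $\mu\nu\ge2\epsilon$. An unsafe graph has a raised point with at least $d$ special neighbors. Sum (3) over $\ell$ and apply Lemma 1.2, using $d\ge2$:
$$\frac{J+1}4\le\mathbb E\sum_v\sum_{\ell=0}^J4\epsilon2^\ell\Pr[\mathrm{Bin}(\deg v,2^{-\ell})\ge d]\le\frac{88\epsilon q}d.$$
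Thus $q=\Omega((d/\epsilon)\log(1/\epsilon))$, and Theorem 2.4 is proved. □

## 3 Linear structure of low dimension

In this section the property is having rank at most $d$ over an arbitrary field $\mathbb F$, where $d\ge1$.

### 3.1 Elimination on a staircase

**Theorem 3.1.** *There is a one-sided non-adaptive tester that makes $O((d^2/\epsilon)\log(1/\epsilon))$ queries.*

*Proof.* Let $A$ be the input, $K=\lceil24/\epsilon\rceil$ and $m=4d$. Draw independent uniform rows $u_1,\dots,u_{mK}$ and columns $v_1,\dots,v_{mK}$. Query $A(u_i,v_j)$ for all $(i,j)$ in
$$\Gamma=\{(i,j):\lceil i/m\rceil\lceil j/m\rceil\le K\}.$$
This set has size $O(m^2K\log K)$, and is closed under decreasing either coordinate.

Start with $B=A$ and repeat the following step. Let the *pivot* be the lexicographically first $(i,j)\in\Gamma$ with $B(u_i,v_j)\ne0$, and replace $B$ by
$$B-\frac{B(\cdot,v_j)\,B(u_i,\cdot)}{B(u_i,v_j)}.$$
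Accept if no pivot remains after at most $d$ steps, and reject otherwise. Each step lowers the rank of $B$ by one, so the tester is one-sided.

The tester can maintain $B$ on $\Gamma$ from its queries. Indeed, the update at $(i',j')\in\Gamma$ involves the positions $(i',j)$ and $(i,j')$. If $i'\ge i$ and $j'\ge j$, both are in $\Gamma$. Otherwise one of them is in $\Gamma$ and precedes the pivot, so the update is zero.

Now let $A$ be $\epsilon$-far. Split the indices $1,\dots,mK$ into $m$ groups by their residue modulo $m$. For a group $g$, run the same elimination for at most $d$ steps, ignoring the positions with a coordinate in $g$. Call the resulting matrix $B_g$. Since $A-B_g$ has rank at most $d$, the support of $B_g$ has density at least $\epsilon$. Moreover, $B_g$ is independent of the rows and columns drawn in group $g$.

Let $E_g$ be the event that $B_g$ vanishes at all positions of $\Gamma$ with both coordinates in $g$. These positions form the pattern of Lemma 1.1, so $\Pr[E_g]\le0.1$.

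If the tester accepts, its pivots meet at most $2d=m/2$ groups. For every other group $g$, the two eliminations choose the same pivots, so $E_g$ occurs. By Markov's inequality, the tester accepts with probability at most $0.2$. □

### 3.2 A hidden block

**Theorem 3.2.** *For $n\ge n_0(d,\epsilon)$, every tester makes $\Omega(d^2/\epsilon)$ queries, and every non-adaptive tester makes $\Omega((d^2/\epsilon)\log(1/\epsilon))$ queries.*

*Proof.* Put $L=200d$, $h=\lfloor d/100\rfloor$ and $k=\lceil d/2\rceil$. We need two codes and a rigid matrix in the sense of Valiant [Val77]. All three come from standard counting arguments.

**Lemma 3.3.** *There exist*

- *vectors $a_1,\dots,a_L\in\mathbb F^k$, any $h+1$ of which are linearly independent,*
- *vectors $b_1,\dots,b_L\in\mathbb F^{d-k}$, any $h$ of which are linearly independent, and*
- *a matrix $Z\in\mathbb F^{L\times L}$ that differs from every matrix of rank at most $2d$ in at least $L^2/10$ entries.*

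*Proof.* The first two claims are trivial if $h=0$. Otherwise choose $0/1$ vectors greedily, each outside the span of any $h$ earlier ones. A subspace of dimension $h$ contains at most $2^h$ such vectors. So the number excluded at each step is at most
$$\binom Lh2^h\le(4e\cdot10^4)^{d/100}<2^{d/3},$$
while $k$ and $d-k$ are both at least $d/3$.

For the third claim we use the following bound [RBG01]: over any field, $r$ polynomials of degree at most $2$ in $t$ variables have at most $\binom{2r+t}t$ zero-patterns. The entries of a matrix of rank at most $2d$ are $L^2$ quadratic polynomials in $4dL=L^2/50$ variables. So such matrices have at most $(101e)^{L^2/50}<2^{0.17L^2}$ supports. A $0/1$ matrix within $L^2/10$ entries of such a matrix is equally close to the indicator of its support. A Hamming ball of this radius has fewer than $2^{0.47L^2}$ elements, so some $0/1$ matrix lies outside all these balls. □

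Let $\mu,\nu\in(0,1]$ satisfy $\mu\nu=40\epsilon$. Each row is independently *special* with probability $\nu$, and each column with probability $\mu$. A special row $i$ receives a uniform class $\gamma(i)\in[L]$, and a special column $j$ a uniform class $\kappa(j)\in[L]$. All other rows and columns have class $0$. Let $\tau$ be the assignment of classes.

The random vectors $x_1,\dots,x_n\in\mathbb F^k$ and $y_1,\dots,y_L\in\mathbb F^{d-k}$ are independent of $\tau$ and will be specified below. Let $a_0,b_0,y_0$, and row and column $0$ of $Z$, be zero. Define
$$A_{ij}=\langle x_i,a_{\kappa(j)}\rangle+\langle b_{\gamma(i)},y_{\kappa(j)}\rangle,\qquad A'_{ij}=A_{ij}+Z_{\gamma(i)\kappa(j)}.$$
Clearly $A$ has rank at most $d$.

We claim that $A'$ is $\epsilon$-far with probability at least $0.99$. For large $n$, with this probability every nonzero class has at least $3/4$ of its expected size. Each pair of nonzero row and column classes then spans more than $20\epsilon n^2/L^2$ entries. Suppose that $A''$ has rank at most $d$ and differs from $A'$ in fewer than $\epsilon n^2$ entries. Choose a random row and a random column from each nonzero class. The resulting submatrix of $A''-A$ has rank at most $2d$, and in expectation it differs from $Z$ in fewer than $L^2/20$ entries. This contradicts Lemma 3.3.

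Call a row *heavy* for a query set $G$ if $G$ contains more than $h+1$ of its entries in special columns. Call $G$ *safe* if at most $h$ special rows are heavy. For fixed $\tau$, translations of $x$ and $y$ have the following two effects.

(i) If $G$ is safe, some translation $(x,y)\mapsto(x+\xi,y+\Delta)$ turns $A$ into $A'$ on $G$. To find it, first choose each $\Delta_c$ so that $\langle b_\gamma,\Delta_c\rangle=Z_{\gamma c}$ for the at most $h$ classes $\gamma$ of heavy special rows. Then, for every other special row $i$, choose $\xi_i$ so that
$$\langle\xi_i,a_c\rangle=Z_{\gamma(i)c}-\langle b_{\gamma(i)},\Delta_c\rangle$$
for the at most $h+1$ nonzero classes $c$ queried in that row. Set the remaining $\xi_i$ to zero. Both systems are solvable by Lemma 3.3.

(ii) If $G$ has at most $h+1$ entries in row $i$, and $y$ is fixed, then some translation of $x_i$ has the same effect on the answers of $A$ as resetting $\gamma(i)$ to $0$. It suffices to solve $\langle\xi_i,a_c\rangle=-\langle b_{\gamma(i)},y_c\rangle$ for the nonzero classes $c$ queried in that row.

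For a finite subset $S$ of an abelian group, consider $\sum_{s\in S}n_ss$, with independent uniform $n_s\in\{1,\dots,T\}$. This random element has finite support and is $(1/T)$-close to its translate by each $s\in S$. Draw $y$ in this way, with $S$ containing one $\Delta$ for each case of (i). Draw $x$ independently in the same way, with $S$ containing one $\xi$ for each case of (i), and one for each case of (ii) with $y$ in its finite support.

As $T\to\infty$, fact (i) gives the hypothesis of Lemma 1.3, and fact (ii) gives that of Lemma 1.4 with $r=h+1$, for arbitrarily small $\delta$. By Lemma 1.3, a tester with $q$ queries, run on $A$, satisfies
$$\mathbb E[\text{number of heavy special rows}]\ge(h+1)/4.\tag4$$

For an adaptive tester, take $\mu=1$ and $\nu=40\epsilon$. Lemma 1.4 bounds the left side of (4) by $80\epsilon q/(h+2)+o(1)$. Since $h+1>d/100$, we obtain $q=\Omega(d^2/\epsilon)$.

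For a non-adaptive tester, let $J=\lfloor\log_2(1/(40\epsilon))\rfloor$, and take $\mu=2^{-\ell}$ and $\nu=40\epsilon2^\ell$ for $\ell=0,\dots,J$. A row with $D$ queries is special and heavy with probability $40\epsilon2^\ell\Pr[\mathrm{Bin}(D,2^{-\ell})\ge h+2]$. Summing (4) over $\ell$ and applying Lemma 1.2 gives
$$\frac{(J+1)(h+1)}4\le\frac{440\epsilon q}{h+2}.$$
Hence $q=\Omega((d^2/\epsilon)\log(1/\epsilon))$, and Theorem 3.2 is proved. □
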